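# Fixation of cooperation under extrinsic noise of arbitrary correlation time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the probability that cooperators take over a large population when selection fluctuates and opposes them on average. We first treat Moran processes with fixed frequency-dependent rates, driven by Ornstein–Uhlenbeck or finite-state Markov noise that can favor either type at every frequency. For every correlation time we prove a formula whose relative error vanishes as the population size $N$ grows, uniformly in the initial number of cooperators. It gives both the exponents and the prefactors of the power laws in $N$. We then treat the diffusion model of the prisoner's dilemma with stationary Ornstein–Uhlenbeck selection, letting all its parameters vary. When fixation is rare and $N$ times the variance of the selection coefficient far exceeds its mean, the logarithm of the fixation probability is asymptotic to an explicit one-variable minimum. In this regime we find exactly when the semiclassical formula of Assaf, Mobilia and Roberts holds, and what replaces it otherwise.

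---

In the prisoner's dilemma (PD), cooperators pay a cost $c$ to provide a benefit $b>c$, and are outcompeted by defectors. In a finite population they can still take over through demographic fluctuations, but the cooperation fixation probability (CFP) is then exponentially small in the population size $N$. Extrinsic noise (EN) opens a cheaper route, since a favorable period of length of order $\ln N$ is enough to eliminate the defectors.

Assaf, Mobilia and Roberts [1] studied this effect for a selection strength $s(t)=s_0+\xi_t$, where $s_0>0$ and $\xi$ is an Ornstein–Uhlenbeck (OU) process with variance $\sigma^2$ and correlation time $\tau_c$. For an initial cooperator frequency $x_0$ and short-correlated EN, $s_0\tau_c\ll1$, they predicted that the CFP obeys

$$
\ln\phi\simeq-\theta\ell,\qquad \theta=\frac{s_0}{c\sigma^2\tau_c},\qquad \ell=\int_{x_0}^1\frac{\rho\,du}{1+\rho u(1-u)},\qquad \rho=Nc^2\sigma^2\tau_c. \tag{1}
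$$

For large $\rho$ this gives the power law $[\rho(1-x_0)/x_0]^{-\theta}$. Their derivation is semiclassical and uses a numerically supported correspondence with an auxiliary model. It does not determine the prefactor, and it leaves intermediate correlation times to numerical integration.

Here we prove two results in which $\tau_c$ is arbitrary. Theorem 1 is an asymptotic equivalent of the CFP for the discrete process, with general frequency dependence. Theorem 2 extends Eq. (1) across the crossover from short-correlated to adiabatic EN, when the noise is strong. The proofs are in the Supplemental Material (SM).

We consider $n$ cooperators and $m=N-n$ defectors, and write $x=n/N$ and $\bar x=1-x$. The environment $\xi_t$ is either an OU process or an irreducible Markov chain on a finite set of real numbers. It has generator $L$ and stationary law $\pi$. With time measured in generations,

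$$
n\to n\pm1\quad\text{at rate}\quad Nx\bar x\,\beta_\pm(x,\xi_t). \tag{2}
$$

Let $\phi_N(n,\xi)$ be the CFP starting from $(n,\xi)$. Set $g=\beta_+-\beta_-$ and $g_i=g(i,\cdot)$ for $i=0,1$. The environment and the functions $\beta_\pm$ do not depend on $N$, and we assume:

- **(A1)** The $\beta_\pm$ are positive and continuous. They are at most $C(1+|\xi|)$, and Lipschitz in $x$ with constant $C(1+|\xi|)$.
- **(A2)** Defection is favored on average at both ends: $\pi(g_0)<0$ and $\pi(g_1)<0$.
- **(A3)** For each $x\in[0,1]$, the function $g(x,\cdot)$ takes both signs.

The principal eigenvalue $\Lambda_i(p)$ of $L+pg_i$ then has a unique positive zero $\theta_i$. Let $h_i$ and $h_i^*$ be positive null functions of $L+\theta_ig_i$ and of its adjoint in $L^2(\pi)$, with $\pi(h_ih_i^*)=1$.

The CFP is built from three $N$-independent quantities. They describe the stages at which cooperators are rare, both types are common, and defectors are rare. Let $Z_t$ be the linear birth–death process with per capita rates $\beta_\pm(0,\xi_t)$, and let $X_t$ solve $\dot X=X(1-X)g(X,\xi_t)$. Define

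$$
\begin{aligned}
a_n(\xi)&=\lim_{t\to\infty}\mathbb E_{n,\xi}\big[Z_t^{\theta_0}h_0(\xi_t)\big],\\
H(x,\xi)&=\lim_{t\to\infty}\mathbb E_{x,\xi}\Big[\Big(\frac{X_t}{1-X_t}\Big)^{\theta_1}h_1(\xi_t)\Big],\\
u_m(\xi)&=\mathbb E_\xi\big[(1-1/\mathcal E)^m\big],\qquad 
\mathcal E=\int_0^\infty\beta_-(1,\xi_t)\,e^{\int_0^tg_1(\xi_s)ds}\,dt .
\end{aligned} \tag{3}
$$

**Theorem 1.** *Under (A1)–(A3), the limits in (3) exist and are positive and finite. For each $\xi$, as $N\to\infty$ and uniformly in $1\le n\le N-1$,*

$$
\phi_N(n,\xi)=(1+o(1))\,\frac{a_n(\xi)}{n^{\theta_0}h_0(\xi)}\cdot\frac{H(x,\xi)}{N^{\theta_1}}\cdot\frac{m^{\theta_1}u_m(\xi)}{h_1(\xi)}. \tag{4}
$$

*Moreover $a_n\sim h_0n^{\theta_0}$ and $u_m\sim K_1h_1m^{-\theta_1}$ for large $n$ and $m$, while $H\sim K_0h_0x^{\theta_0}$ as $x\to0$ and $H\sim h_1\bar x^{-\theta_1}$ as $x\to1$. The constants $K_0,K_1$ are positive and finite, and*

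$$
K_1=\frac{\Gamma(1+\theta_1)}{\Lambda_1'(\theta_1)}\;\mathbb E_\pi\big[h_1^*(\xi_0)\,\beta_-(1,\xi_0)\,\mathcal E^{\theta_1-1}\big]. \tag{5}
$$

*In particular, for fixed $x_0\in(0,1)$,*

$$
\phi_N(\lfloor Nx_0\rfloor,\xi)\sim K_1H(x_0,\xi)N^{-\theta_1},\qquad \phi_N(1,\xi)\sim K_0K_1a_1(\xi)N^{-\theta_0-\theta_1}, \tag{6}
$$

*and both relations may be averaged over $\pi$.*

Here and below, $\sim$ means that the ratio tends to one.

As a first application, take OU noise and the weak-selection drift of Ref. [1], $g=-cs$. One choice of rates that stay positive for Gaussian $s$ is $\beta_\pm=1+\max(\mp cs,0)$. The principal eigenfunction is $e^{-pc\tau_c\xi}$, with eigenvalue $p^2c^2\sigma^2\tau_c-pcs_0$. Thus $\theta_0=\theta_1=\theta$ for *every* $\tau_c$. We may take $h_1=h_1^*=e^{-s_0(\xi+s_0)/\sigma^2}$. The process defining $H$ is a martingale, so $H=(x/\bar x)^\theta h_1$. For a stationary environment, Eqs. (5) and (6) give

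$$
\phi\sim\frac{\Gamma(1+\theta)}{cs_0}\,e^{-s_0^2/\sigma^2}\;\widetilde{\mathbb E}\big[\beta_-(1,\xi_0)\mathcal E^{\theta-1}\big]\Big[\frac{N(1-x_0)}{x_0}\Big]^{-\theta}, \tag{7}
$$

where $\widetilde{\mathbb E}$ refers to the OU process started from $\mathcal N(-s_0,\sigma^2)$. For $\theta=1$ and the rates above, this is the power law of Ref. [1] multiplied by $(1+c\sigma/\sqrt{2\pi})\,e^{-cs_0\tau_c}$.

As a second application, take the full Moran rates of Ref. [1], for which $g=-cs/[1+(b-c)sx]$. Let $s$ flip between $s_0\pm\sigma$ at rate $1/(2\tau_c)$, with $\sigma>s_0$ and all fitnesses positive. Solving $\det(L+pg_i)=0$ gives

$$
\theta_0=\frac{s_0}{c\tau_c(\sigma^2-s_0^2)},\qquad \theta_1=\theta_0-\frac{b-c}{c\tau_c}.
$$

Theorem 1 applies whenever $\theta_1>0$. The two exponents now differ, and the benefit $b$, which is absent from Eq. (1), changes the power of $N$.

We next let the parameters vary with $N$, which is needed to reach correlation times of order $\ln N$ and beyond. We use the diffusion model of Ref. [1] with its coefficients at leading order in $s$,

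$$
dx=-c(s_0+\xi_t)\,x(1-x)\,dt+\sqrt{2x(1-x)/N}\,dB_t. \tag{8}
$$

Here $\xi$ is a stationary OU process independent of the Brownian motion $B$. With $\theta,\ell,\rho$ as in Eq. (1), put

$$
\varepsilon=cs_0\tau_c,\qquad I(\ell,\varepsilon)=\inf_{t>0}\frac{(\ell+t)^2}{4\,(t-\varepsilon+\varepsilon e^{-t/\varepsilon})}. \tag{9}
$$

**Theorem 2.** *Fix $x_0\in(0,1)$, and let $\phi$ be the CFP of (8). Consider any sequence of positive parameters $(N,c,s_0,\sigma,\tau_c)$.*

*(a) If $cN\sigma^2/s_0\to\infty$ and $\theta(\ell+\varepsilon)\to\infty$, then*

$$
\ln\phi\sim-\theta\,I(\ell,\varepsilon). \tag{10}
$$

*(b) If $\varepsilon\to0$ and $\theta\ell\to\infty$, then $\ln\phi\sim-\theta\ell$.*

Part (b) proves Eq. (1) for this diffusion. Part (a) goes beyond it, and has three regimes.

(i) If $\varepsilon/\ell\to0$, then $I\sim\ell$. For large $\rho$, Eq. (1) therefore remains valid as long as $cs_0\tau_c\ll\ln\rho$.

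(ii) If $\varepsilon/\ell$ stays away from zero, then $I/\ell$ stays above one by a fixed amount, and Eq. (1) fails at leading order. So under the assumptions of (a), Eq. (1) holds if and only if $\varepsilon/\ell\to0$.

(iii) If $\varepsilon/\ell\to\infty$, then $\ln\phi\sim-s_0^2/(2\sigma^2)$, however fast $\tau_c$ grows. For a stationary environment this replaces the estimate $\phi\propto1/\tau_c$, which was argued in Ref. [1] from a first-passage time starting at $\xi=0$.

Several earlier works are close to ours. Diffusion theories for uncorrelated selection are classical [2]. Danino and Shnerb obtained power laws for fixation by asymptotic matching [3]. Meyer and Shnerb [4] and Pande and Shnerb [5] went beyond the diffusion approximation with WKB approximations for two-valued noise. The division into three stages behind Eq. (4) follows their picture. What Theorem 1 adds is a matching that retains the state of the environment and has a proved vanishing relative error. Ashcroft, Altrock and Galla treated switching games at finite $N$ [6], and Cvijović *et al.* approximated fixation probabilities over a range of environmental time scales [7].

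For extinction times, the change from a power law to $N$-independence under colored noise was found semiclassically in Ref. [8]. Rigorous polynomial estimates were obtained for switching environments by Prodhomme and Strickler [9], and for white noise by Hening *et al.* [10]. Power-law extinction probabilities of branching processes in independent environments are due to Grey and Lu [11], and Eq. (5) is a constant of Kesten–Goldie type [12]. The minimum in Eq. (9) is known as an overflow exponent of Gaussian queues [13]. Theorem 2 shows that it governs fixation, with $\ell$ as the effective barrier. We know of no earlier derivation of Eq. (4) or Eq. (10).

In summary, under (A1)–(A3) the CFP follows a power law for every fixed correlation time, with a prefactor that we have identified. In the diffusion model with strong EN, the leading behavior departs from Eq. (1) only when $\varepsilon$ becomes comparable to $\ell$. Theorem 1 is not claimed to be uniform in the rates. Theorem 2 has logarithmic accuracy, and it leaves open the case where $cN\sigma^2/s_0$ is bounded and $\varepsilon$ does not vanish.

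---

# Supplemental Material

Sections 1–4 prove Theorem 1, and Sections 5–7 prove Theorem 2. The letters $C$ and $\eta$ denote large and small positive constants. They may change from line to line, but do not depend on $N$ or on the position in a parameter sequence.

## 1. Notation and standard facts

Write $\langle\xi\rangle=1+|\xi|$. For a finite environment put $W=1$. For OU noise put $W=e^{\kappa\xi^2/\sigma^2}$, with any $\kappa\in(0,1/8]$. Then

$$
LW\le(C-\eta\langle\xi\rangle^2)W, \tag{S1}
$$

and the same holds for $W^2$. Hence $W(\xi_t)$ is bounded in $L^2$ uniformly in $t$, and $\sup_{s\le t}W(\xi_s)$ has all moments of order less than two.

**Spectrum.** The operator $L+pg_i$ has a simple isolated principal eigenvalue $\Lambda_i(p)$ with a positive eigenfunction $h_{i,p}$. For finite chains this is the Perron–Frobenius theorem. For OU noise, the operator is unitarily equivalent to minus an essentially self-adjoint Schrödinger operator with a confining potential, and we take $h_i^*=h_i$.

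The function $\Lambda_i$ is analytic and convex, with $\Lambda_i(0)=0$ and $\Lambda_i'(0)=\pi(g_i)<0$. It tends to infinity as $p\to\infty$ because $g_i$ takes positive values. Thus $\Lambda_i<0$ on $(0,\theta_i)$, $\Lambda_i>0$ beyond $\theta_i$, and

$$
\Lambda_i'(\theta_i)=\pi(h_i^*g_ih_i)>0 .
$$

We also have $h_{i,p}\le CW^{1/2}$. For OU noise, let $k_t$ be the transition density with respect to $\pi$. The Feynman–Kac formula and Hölder's inequality give

$$
h_{i,p}(\xi)\le C_te^{C_t|\xi|}\big(\mathbb E_\xi h_{i,p}(\xi_t)^{3/2}\big)^{2/3}\le C_te^{C_t|\xi|}\|h_{i,p}\|_2\,\|k_t(\xi,\cdot)\|_4^{2/3}.
$$

A Gaussian integral bounds the last norm by $C_t\exp(Ce^{-2t/\tau_c}\xi^2)$, so it suffices to take $t$ large.

**The chain.** Let $\mathcal L_N$ be the generator of $(n_t,\xi_t)$. Conditioning on the first jump gives $\mathcal L_N\phi_N=0$, with $\phi_N(n,\cdot)\in C^2$ in the OU case. Two chains in the same environment can be coupled so that they never cross, so $\phi_N$ is nondecreasing in $n$.

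On bounded time intervals, $n_t/N-X_t\to0$ uniformly in probability if this holds initially [14]. By Doob's and Gronwall's inequalities, this is uniform over environment paths with a common bound. If instead $n_0$ or $m_0$ is fixed, the rates converge, and the number of the rare type converges to a linear birth–death process.

**Steering.** Fix $x_*\in(0,1)$, a large $R$, and a compact set of initial states with $0<x<1$. The flow, and the chain for large $N$, reach each of the sets $\{x<x_*,|\xi|\le R\}$ and $\{x>x_*,|\xi|\le R\}$ in bounded time with probability at least $\eta$.

Indeed, by (A3), finitely many intervals cover $[0,1]$, on each of which some fixed $\xi$ gives $g\le-\eta$. Using these values in turn drives the flow down. With probability bounded below, the environment stays close to this schedule outside short transition periods, during which it remains bounded. The upward case is the same.

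## 2. Upper bound on the CFP

Put $\omega=x^{\theta_0}\bar x^{-\theta_1}$.

**Lemma 1.** *For large $N$ and $0<n<N$, we have $\phi_N(n,\xi)\le CN^{-\theta_1}\omega\,W(\xi)$.*

Since $\kappa$ is arbitrary, the bound also holds with $W^{1/2}$ in place of $W$.

*Proof.* We correct the power $\theta_i$ by neighboring powers, a device from the theory of moment Lyapunov exponents [15]. Fix $0<\alpha<\min(1,\theta_0,\theta_1)$ and set

$$
w_{i,\pm}=W\mp A\,h_{i,\theta_i\pm\alpha}.
$$

By (S1) and the signs of $\Lambda_i$, for a large constant $A$,

$$
[L+(\theta_i\pm\alpha)g_i]\,w_{i,\pm}\le-\eta\langle\xi\rangle^2W .
$$

Since $h_{i,p}\le CW^{1/2}$ and $h_i>0$, we can choose $\gamma>0$ with $h_i+\gamma t\,w_{i,+}\ge(h_i+\gamma tW)/2$ for all $t\in[0,1]$. Define

$$
\begin{aligned}
V_0&=x^{\theta_0}\big[h_0+\gamma n^{-\alpha}w_{0,-}+\gamma x^\alpha w_{0,+}\big],\\
V_1&=\bar x^{-\theta_1}\big[h_1+\gamma\bar x^{\alpha}w_{1,-}+\gamma m^{-\alpha}w_{1,+}\big],
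\end{aligned}
$$

with $V_0=0$ at $n=0$.

For $p>0$ and $n\ge1$, the birth–death part of $\mathcal L_N$ multiplies $n^p$ by $pg_0+O(\langle\xi\rangle(n^{-1}+x))$. For $m\ge2$, it multiplies $m^{-p}$ by $pg_1+O(\langle\xi\rangle(m^{-1}+\bar x))$. Therefore

$$
\begin{aligned}
\mathcal L_NV_0&\le x^{\theta_0}W\big[C\langle\xi\rangle(n^{-1}+x)-\eta\langle\xi\rangle^2(n^{-\alpha}+x^\alpha)\big],\\
\mathcal L_NV_1&\le \bar x^{-\theta_1}W\big[C\langle\xi\rangle(m^{-1}+\bar x)-\eta\langle\xi\rangle^2(m^{-\alpha}+\bar x^\alpha)\big].
\end{aligned}
$$

Let $V=\chi V_0+(1-\chi)V_1$, where the smooth cutoff $\chi(x)\in[0,1]$ equals $1$ on $[0,1/3]$ and $0$ on $[2/3,1]$. The cutoff adds to $\mathcal L_NV$ a term $O(\langle\xi\rangle W)$ supported in $1/4\le x\le3/4$. Since $\alpha<1$, for every sufficiently large integer $R$ we get

$$
\mathcal L_NV\le C_R\big(N^{-\theta_0}\mathbf 1_{\mathcal K_0}+\mathbf 1_{\mathcal K}\big)\qquad(m>R), \tag{S2}
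$$

where

$$
\mathcal K_0=\{1\le n\le R,\ |\xi|\le R\},\qquad \mathcal K=\{x,\bar x\ge1/R,\ |\xi|\le R\}.
$$

We have $0\le V\le C\omega W$. Uniformly in $\xi$, we also have $V\ge\eta$ at $n=\lceil N/R\rceil$, and $V\ge\eta N^{\theta_1}$ at $m=R$.

From $\mathcal K_0$, absorption occurs within unit time with probability at least $\eta$. So the expected total time spent in $\mathcal K_0$ is bounded. Dynkin's formula, with localization and Fatou's lemma, now gives for $1\le n<N/R$

$$
\mathbb P_{n,\xi}(\text{reach }\lceil N/R\rceil)\le C(V+N^{-\theta_0})\le Cx^{\theta_0}W. \tag{S3}
$$

Choose $x_*$ so that this is at most $1/2$ on $\{x<x_*,|\xi|\le R\}$. By steering, a process started in $\mathcal K$ leaves $\mathcal K$ forever within a bounded time with probability at least $\eta$. The expected total time in $\mathcal K$ is thus bounded uniformly in $N$. By (S3), it is at most $Cx^{\theta_0}W$ from any initial state.

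Applying (S2) up to the hitting time of $m=R$ gives

$$
\eta N^{\theta_1}\,\mathbb P_{n,\xi}(\text{reach }m=R)\le C\omega W .
$$

This proves the lemma for $m>R$. For $m\le R$ it is trivial. ∎

## 3. Matching across the scales between $1$ and $N$

We treat the two ends together, with the following notation.

- Rare cooperators: $k=n$, $p=\theta_0$, $G=g_0$, $h=h_0$, and $\psi_N=N^{\theta_0+\theta_1}\phi_N$.
- Rare defectors: $k=m$, $p=-\theta_1$, $G=-g_1$, $h=h_1$, and $\psi_N=\phi_N$.

In both cases $(L+pG)h=0$, and Lemma 1 gives $\psi_N(k,\xi)\le Ck^pW$ for $1\le k\le N/2$. The next lemma adapts the flux and energy argument of kinetic boundary-layer theory [16].

**Lemma 2.** *Suppose that $f(y,\xi)$ is $C^1$ in $y\in\mathbb R$, that $|f|+|\partial_yf|\le CW$, and that $(L+pG+G\partial_y)f=0$. Then $f$ is a constant multiple of $h$.*

*Proof.* Let $\mu=hh^*\pi$, $v=f/h$, and $L^hv=h^{-1}(L+pG)(hv)$. Then

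$$
\mu(L^hv)=0,\qquad -\mu(vL^hv)\ge\eta\operatorname{Var}_\mu v .
$$

For finite chains, the second relation is the Poincaré inequality of an irreducible chain. For OU noise it is the spectral gap, which applies because $f$ and $(L+pG)f$ lie in $L^2(\pi)$.

The equation reads $L^hv+G\partial_yv=0$, so $\mu(Gv)$ does not depend on $y$. Since $\mu(G)=\pm\Lambda_i'(\theta_i)\ne0$, we may subtract a constant from $v$ so that $\mu(Gv)=0$. Then $|\mu(G)\mu(v)|=|\operatorname{Cov}_\mu(G,v)|$, which gives $\mu(v^2)\le C\operatorname{Var}_\mu v$.

Put $Q(y)=\mu(Gv^2)$. Because $\mu(G^2v^2)$ is bounded,

$$
Q'=-2\mu(vL^hv)\ge\eta\,\mu(v^2)\ge\eta' Q^2 .
$$

A nonzero value of $Q$ would force blow-up at a finite $y$, in one direction or the other. Hence $Q\equiv0$, and so $v\equiv0$. ∎

**Lemma 3.** *There are bounded numbers $c_N$ such that $k^{-p}\psi_N(k,\xi)-c_Nh(\xi)\to0$, locally uniformly in $\xi$, whenever $k\to\infty$ and $k/N\to0$.*

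*Proof.* Let $\nu$ be a smooth probability density supported in $[-\delta,\delta]$, with $\delta$ small. For $1\le y\le\ln N-2$ set

$$
f_N(y,\xi)=\sum_kk^{-p-1}\nu(\ln k-y)\,\psi_N(k,\xi).
$$

This function and each of its $y$-derivatives are $O(W)$.

Let $k\,r_\pm(k,\xi)$ be the rates of $k\to k\pm1$, and put $A_k^\pm=k^{-p}\nu(\ln k-y)r_\pm(k,\xi)$. Summation by parts in $\mathcal L_N\psi_N=0$ gives

$$
Lf_N=\sum_k\psi_N(k,\xi)\big[A_k^+-A_{k-1}^++A_k^--A_{k+1}^-\big].
$$

By (A1), the bracket equals $k^{-p-1}\big[G\,(\nu'-p\nu)(\ln k-y)+O(\langle\xi\rangle(k^{-1}+k/N))\big]$. It vanishes unless $k$ is comparable to $e^y$. Hence

$$
(L+pG+G\partial_y)f_N=O\big((e^{-y}+e^y/N)\langle\xi\rangle W\big). \tag{S4}
$$

Let $y_N\to\infty$ with $\ln N-y_N\to\infty$. By (S4), $Lf_N$ is locally bounded in $\xi$. In the OU case, the same then holds for $\partial_\xi f_N$. So the translates $f_N(y_N+\cdot\,,\cdot)$ are precompact for locally uniform convergence. By Lemma 2, each limit is a multiple of $h$.

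To identify the multiple, consider the flux $\mathcal J_N(y)=\pi(h^*Gf_N(y,\cdot))$. Integrating (S4) against $h^*\pi$ gives $\mathcal J_N'=O(e^{-y}+e^y/N)$. Thus $\mathcal J_N(y_N)-\mathcal J_N(\tfrac12\ln N)\to0$. It follows that

$$
f_N(y_N,\cdot)-c_N^\delta h\to0,\qquad c_N^\delta=\mathcal J_N(\tfrac12\ln N)/\mu(G),
$$

where $c_N^\delta$ does not depend on the choice of $y_N$.

By monotonicity in $k$, the value $k^{-p}\psi_N(k,\xi)$ lies between the two values $f_N(\ln k\pm\delta,\xi)$, up to factors $1+O(\delta)+o(1)$. It therefore equals $c_N^\delta h+O(\delta)+o(1)$, locally uniformly in $\xi$. Define $c_N$ as the value of $k^{-p}\psi_N/h$ at $k=\lfloor\sqrt N\rfloor$ and one fixed $\xi$. Then $c_N=c_N^\delta+O(\delta)+o(1)$, and letting $\delta\to0$ finishes the proof. ∎

## 4. CFP under fixed EN: proof of Theorem 1

We use three limit processes, each taken together with the environment.

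1. For fixed $m$: the linear process of defectors, with $\psi_N=\phi_N$ and weight $\omega=1$.
2. For fixed $x$: the flow $X$, with $\psi_N=N^{\theta_1}\phi_N$ and $\omega=x^{\theta_0}\bar x^{-\theta_1}$.
3. For fixed $n$: the process $Z$, with $\psi_N=N^{\theta_0+\theta_1}\phi_N$ and $\omega=n^{\theta_0}$.

Let $P_t$ be the semigroup of the limit process. Let $\overline\psi$ and $\underline\psi$ be the upper and lower limits of $\psi_N$ at fixed $\xi$. In case 2 they are taken over all sequences with $n/N\to x$, as in the method of relaxed limits [17]. Both are at most $C\omega W^{1/2}$. We need three facts.

**(F1)** *$P_t\mathbf 1_{\mathcal C}\to0$ as $t\to\infty$, for every compact set $\mathcal C$ of nonabsorbed states.*

The expected total time in such a set is finite. In cases 1 and 3, this holds because absorption from $\mathcal C$ within unit time has probability at least $\eta$. In case 2, it follows by Fatou's lemma from the uniform bound for $\mathcal K$ in Section 2, since $R$ is arbitrary. From $\mathcal C$, the process stays in a larger compact set $\mathcal C'$ for unit time with probability at least $\eta$. So $P_t\mathbf 1_{\mathcal C}\le C\int_t^{t+1}P_s\mathbf 1_{\mathcal C'}\,ds\to0$.

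**(F2)** *In cases 2 and 3, $\sup_tP_t(\omega W)<\infty$ at each state.*

Let $\mathcal L$ be the limit generator. Let $V_\infty$ be the limit of $V$ in case 2, and of $N^{\theta_0}V$ in case 3. By (S2), $\mathcal LV_\infty\le C\mathbf 1_{\mathcal C}$ for a compact set $\mathcal C$, so $P_tV_\infty$ is bounded in $t$. Also $V_\infty\ge\eta\omega$ for bounded $\xi$. Hence (S1) gives $\mathcal L(\omega W)\le-\omega W+CV_\infty$, and the claim follows.

**(F3)** *$\overline\psi\le P_t\overline\psi$ and $\underline\psi\ge P_t\underline\psi$.*

Stop the martingale $\psi_N(n_s,\xi_s)$ when $|\xi|\ge R$. In cases 1 and 3, stop it also when the rare type reaches $R$ individuals. In case 2, stop it also when the chain leaves a compact neighborhood of the range of the stopped flow, which has vanishing probability. The stopped martingales are uniformly bounded on $[0,t]$. Fatou's lemma in both directions gives the two inequalities for the stopped limit process.

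We can then let $R\to\infty$, because $\sup_{s\le t}\omega W$ is integrable. Indeed, $\int_0^t\langle\xi_s\rangle ds$ has all exponential moments. A multiple of it bounds the displacement of $\ln[X/(1-X)]$, and also the integrated rate of a pure birth process dominating $Z$. So $\sup_{s\le t}\omega$ has all moments, and Hölder's inequality applies.

**Rare defectors.** Kendall's formula [18] states that a linear birth–death process with birth rate $\lambda_t$, death rate $\mu_t$ and one ancestor survives with probability

$$
\Big[1+\int_0^\infty\mu_t\,e^{\int_0^t(\mu_s-\lambda_s)ds}\,dt\Big]^{-1}.
$$

In case 1, $\mu_t-\lambda_t=g_1(\xi_t)$ has negative mean, so the bracket equals $\mathcal E<\infty$ almost surely. Thus $u_m$ is the extinction probability from $m$ defectors.

By (F3) and Lemma 1, both $\underline\psi$ and $\overline\psi$ lie between $\mathbb P(m_t=0)$ and

$$
\mathbb P(m_t=0)+\mathbb E\big[\min(1,Cm_t^{-\theta_1}W(\xi_t));\,m_t>0\big].
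$$

The last term tends to zero by (F1) and the tightness of $\xi_t$. So $\phi_N(N-m,\xi)\to u_m(\xi)$. Applying Lemma 3 with $m\to\infty$ slowly, we find that its numbers $c_N$ converge to some $K_1$, and that $m^{\theta_1}u_m\to K_1h_1$.

To compute $K_1$, abbreviate $\theta=\theta_1$ and $\beta_\pm=\beta_\pm(1,\cdot)$. We have $u_0=1$ and

$$
Lu_m+m\big[\beta_-(u_{m+1}-u_m)+\beta_+(u_{m-1}-u_m)\big]=0 .
$$

Let $A_m=\Gamma(m+\theta)/\Gamma(m)$, so that $A_{m+1}-A_m=\theta A_m/m$. Multiply the equation by $h_1^*A_m/m$, integrate against $\pi$, and use $\pi(h_1^*Lu_m)=-\theta\pi(h_1^*g_1u_m)$. Summation by parts over $1\le m\le k$ gives

$$
\pi\big(h_1^*[\beta_+A_{k+1}u_k-\beta_-A_ku_{k+1}]\big)=\Gamma(1+\theta)\,\pi(h_1^*\beta_+)+\theta(\theta-1)\sum_{m=1}^k\frac{\Gamma(m+\theta-1)}{m!}\,\pi(h_1^*\beta_-u_m).
$$

By dominated convergence, the left side tends to $K_1\Lambda_1'(\theta)$. By the binomial series, whose terms here have one sign, the right side tends to

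$$
\Gamma(1+\theta)\,\mathbb E_\pi\big[h_1^*\,(g_1+\beta_-\mathcal E^{\theta-1})\big],
$$

where the functions are evaluated at $\xi_0$. Finally, $\theta\pi(h_1^*g_1)=\pi(h_1^*(L+\theta g_1)1)=0$. This proves Eq. (5), and in particular $K_1>0$.

**Both types common.** Put $F=(x/\bar x)^{\theta_1}h_1$, and let $\psi$ be either $\overline\psi$ or $\underline\psi$. By Lemma 3, $\bar x^{\theta_1}\psi\to K_1h_1$ as $x\to1$, locally uniformly in $\xi$. Both $\psi$ and $F$ vanish locally uniformly as $x\to0$, and both are at most $C(1+\omega)W^{1/2}$. So for each $\delta>0$ there is a compact set $\mathcal C$ with

$$
|\psi-K_1F|\le\delta(1+\omega)W+C_\delta\mathbf 1_{\mathcal C}. \tag{S5}
$$

Apply $P_t$, use (F1)–(F3), and let $t\to\infty$ and then $\delta\to0$. This gives

$$
\overline\psi\le K_1\liminf_tP_tF\le K_1\limsup_tP_tF\le\underline\psi .
$$

Hence $H$ exists, is continuous in $x$, and satisfies $P_tH=H$. Moreover $N^{\theta_1}\phi_N\to K_1H$ locally uniformly in $x$, and $H\sim h_1\bar x^{-\theta_1}$ as $x\to1$. By upward steering, $H$ has a positive lower bound on each compact set.

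**Rare cooperators.** Apply Lemma 3 with $n/N\to0$ slowly. Its numbers $c_N$ converge to a limit, which we write as $K_0K_1$, and $x^{-\theta_0}H\to K_0h_0$ as $x\to0$.

To see that $K_0>0$, let $U=x^{\theta_0}(h_0-x^\alpha w_{0,+})$. For the flow, the computation of Section 2 gives

$$
\mathcal LU\ge x^{\theta_0}W\big(\eta\langle\xi\rangle^2x^\alpha-C\langle\xi\rangle x\big)\ge0\qquad(x\le x_*)
$$

for some small $x_*$. For OU noise, $U(x_*,\cdot)$ is negative outside a compact set. So for both kinds of noise, $U(x_*,\cdot)\le CH(x_*,\cdot)$. Stopping at the hitting time $T$ of $x_*$ yields, for $x<x_*$,

$$
U\le CH+C\,\mathbb E\big[X_t^{\theta_0}W(\xi_t);\,T>t\big].
$$

The last term vanishes as $t\to\infty$, by (F1) and the $L^2$ bound on $W(\xi_t)$. Dividing by $x^{\theta_0}$ and letting $x\to0$ gives $K_0\ge1/C$.

In case 3, Lemma 3 now gives (S5) with $K_1F$ replaced by $K_0K_1n^{\theta_0}h_0$. The same argument shows that $a_n$ exists, that $N^{\theta_0+\theta_1}\phi_N\to K_0K_1a_n$, and that $a_n\sim n^{\theta_0}h_0$ locally uniformly in $\xi$. Since $P_ta=a$ and large values of $n$ can be reached, $a_n>0$ for all $n\ge1$.

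**Conclusion.** Every sequence $n_N$ has a subsequence of one of five kinds: $n$ is fixed, $1\ll n\ll N$, $n/N\to x\in(0,1)$, $1\ll m\ll N$, or $m$ is fixed. In each case, the results above and Lemma 3 show that the ratio of the two sides of Eq. (4) tends to one. This proves uniformity. Lemma 1 and dominated convergence justify averaging Eq. (6) over $\pi$. ∎

## 5. Comparison estimates for the diffusion

Measure time in units of $1/(cs_0)$ and put $M=Ncs_0=\theta\rho$. Equation (8) becomes

$$
dx=x(1-x)\,dS_t+\sqrt{2x(1-x)/M}\,dB_t,\qquad S_t=\Xi_t-t,\qquad \Xi_t=-\int_0^t\frac{\xi_s}{s_0}\,ds .
$$

The centered Gaussian process $\Xi$ has stationary increments, and

$$
\operatorname{Var}\Xi_t=\frac{v(t)}\theta,\qquad v(t)=2\int_0^t(1-e^{-s/\varepsilon})\,ds\le\min\Big(2t,\frac{t^2}\varepsilon\Big).
$$

Thus $I(\ell,\varepsilon)=\inf_t(\ell+t)^2/(2v(t))$, where we set $v(t)=2t$ at $\varepsilon=0$.

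The function $I$ is homogeneous of degree one, nondecreasing in each variable, and upper semicontinuous. These properties make it continuous on the closed quadrant. Directly from the definition,

$$
I(\ell,0)=\ell,\qquad I(0,\varepsilon)=\varepsilon/2,\qquad\max(\ell,\varepsilon/2)\le I\le\ell+\varepsilon .
$$

For $\ell,\varepsilon>0$ the infimum is attained and $v(t)<2t$, so $I>\ell$. These facts give statements (i)–(iii) after Theorem 2.

**Lemma 4.** *Fix a $C^1$ path $S$ with $S_0=0$. Let $z_0=(1-x_0)/x_0$ and $k\ge1$. If*

$$
\int_0^te^{S_s}ds\ge\frac{4M}k\qquad\text{and}\qquad\int_0^te^{-S_s}ds\le\frac M{8+4z_0},
$$

*then cooperators fix by time $t$ with probability at least $e^{-2kz_0}$.*

Exchanging $x$ with $1-x$ and $S$ with $-S$ gives the corresponding statement for extinction.

*Proof.* The process $z=(1-x)/x$ has generator

$$
\big[-z\dot S+2z(1+z)/M\big]\partial_z+M^{-1}z(1+z)^2\partial_z^2 .
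$$

Put $A=kz_0+1$, and let $q$ solve $\dot q=q\dot S+(q^2/2-2-2A)/M$ with $q(0)=k$. By the second hypothesis, $j=qe^{-S}$ satisfies

$$
j(s)\ge\frac k2+\frac1{2M}\int_0^se^{S}j^2\qquad(s\le t)
$$

for as long as it exists. By the first hypothesis, $q$ therefore blows up at some time $t_1\le t$.

While $qz\le A$, the drift of $e^{-qz}$ is at least

$$
ze^{-qz}\big[-\dot q+q\dot S+(q^2-2q-2A)/M\big]\ge0 .
$$

Stop when $qz=A$. If this does not happen before $t_1$, then $z_{t_1}=0$. So the probability $P$ of fixation by time $t$ satisfies $e^{-kz_0}\le P+(1-P)e^{-A}$. Hence $P\ge(2e^{kz_0}-1)^{-1}\ge e^{-2kz_0}$. ∎

**A moving frame.** Let $y=\ln[x/(1-x)]$. Suppose that

$$
S_t=\zeta_t-\zeta_0-at+\sqrt{2d}\,B'_t-U_t, \tag{S6}
$$

where $a>0$, $d\ge0$, $B'$ is a Brownian motion independent of $B$, and $U$ is continuous and nondecreasing. From now on $z=y-\zeta$. By Itô's formula, before absorption $F(z_t)$ has drift $\mathcal AF\,dt-F'\,dU$, where

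$$
\mathcal AF=(DF')'-aF',\qquad D(z)=d+\frac{2+2\cosh(z+\zeta_t)}M .
$$

Let $D_0$ be $D$ with $\zeta_t=0$. For $\lambda>0$, define the bounded increasing function

$$
F_\lambda(z)=\exp\Big(-\frac a\lambda\int_z^\infty\frac{dz'}{D_0(z')}\Big).
$$

Differentiation gives

$$
\mathcal AF_\lambda=F_\lambda'\Big[a\Big(\frac D{\lambda D_0}-1\Big)+\frac{D'D_0-DD_0'}{D_0}\Big]. \tag{S7}
$$

The last numerator equals $2M^{-1}(d+2/M)[\sinh(z+\zeta)-\sinh z]+4M^{-2}\sinh\zeta$. Consequently, for $|\zeta|\le r$,

$$
e^{-r}\le\frac D{D_0}\le e^r,\qquad\frac{|D'D_0-DD_0'|}{D_0}\le e^r\Big(d+\frac3M\Big). \tag{S8}
$$

**Reduction to two cases.** By passing to subsequences, we may assume that $\rho$ is bounded or tends to infinity. Note that $\rho/\varepsilon=cN\sigma^2/s_0$.

If $\rho$ is bounded, then $\ell$ is comparable to $\rho$. The hypotheses of either part of Theorem 2 then imply $\varepsilon\to0$ and $M\to\infty$, and those of part (a) also imply $I\sim\ell$. Section 6 treats this case.

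If $\rho\to\infty$, part (b) is a special case of part (a). Section 7 treats this case.

## 6. CFP under short-correlated EN

Assume that $\rho\le C$, $\varepsilon\to0$ and $M\to\infty$, so that $\theta\ge M/C$. We show that $\ln\phi\sim-\theta\ell$.

The OU equation gives (S6) with $\zeta=\varepsilon\xi/s_0$, $a=1$, $d=1/\theta$ and $U=0$. The process $\zeta$ is a stationary OU process with variance $\varepsilon/\theta$ and correlation time $\varepsilon$. If $\ell(z)$ denotes the integral in Eq. (1) with lower limit $e^z/(1+e^z)$, then

$$
F_\lambda(z)=e^{-\theta\ell(z)/\lambda}\ge e^{-M/\lambda}.
$$

Fix $r\in(0,1)$. Let $T$ be the first time at which the population is absorbed or $|\zeta|\ge r$. Write $F_\pm$ for $F_\lambda$ with $\lambda=e^{\pm2r}$. By (S7) and (S8), for large $M$ and before $T$,

$$
\mathcal AF_+\le-\eta F_+',\qquad\mathcal AF_-\ge0 .
$$

We first bound $\mathbb ET$. Let $w=1/(2+2\cosh z)$, and let $\Sigma(z)$ be the binary entropy of $e^z/(1+e^z)$, so that $\Sigma'=-zw$. We have $Dw\ge1/(eM)$, $|(Dw)'|\le Cw$ and $|z|w\le C\sqrt w$. Therefore

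$$
\mathcal A\Sigma\le-\frac1{eM}+C|z|w\le-\frac1{2eM}+CMw .
$$

Since $F_+'\ge\eta we^{-M}$, the function $\Sigma+CMe^MF_+$ has drift at most $-\eta/M$. It is nonnegative and $O(Me^M)$, so $\mathbb ET\le CM^2e^M$.

The process $\exp(\theta\zeta^2/4\varepsilon)$ has initial mean $\sqrt2$ and drift at most $1/(2\varepsilon)$. Hence, eventually,

$$
\mathbb P(|\zeta_T|\ge r)\le\big(\sqrt2+CM^2e^M/\varepsilon\big)e^{-\theta r^2/4\varepsilon}\le e^{-10M}.
$$

Optional stopping for $F_\pm(z_t)$ now gives

$$
\tfrac12F_-(y_0-r)-F_-(-\infty)-e^{-10M}\le\phi\le F_+(y_0+r)+e^{-10M}.
$$

The term $e^{-10M}$ is negligible because $F_\pm\ge e^{-e^2M}$. Also $F_-(-\infty)\le e^{-\eta M}F_-(y_0-r)$. Taking logarithms and letting $r\to0$ proves the claim.

## 7. CFP under strong EN of arbitrary correlation time

Assume that $\rho\to\infty$ and that the hypotheses of part (a) hold. Then $\ell=\ln\rho+O(1)$. Put

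$$
\Delta=\ell+\varepsilon,\qquad J=\theta\Delta,\qquad\ell_*=\ln(\rho/\Delta).
$$

All three tend to infinity. Moreover $M=Je^{\ell_*}$ and $\ell-\ell_*=\ln\Delta+O(1)=o(\Delta)$. Passing to a subsequence, assume that $(\ell,\varepsilon)/\Delta\to(\bar\ell,\bar\varepsilon)$. We must show that

$$
J^{-1}\ln\phi\to-\bar I,\qquad\bar I=I(\bar\ell,\bar\varepsilon)\in[1/3,1].
$$

We use two standard facts on centered separable Gaussian fields [19]. The Sudakov–Fernique inequality says that increasing the variances of all increments does not decrease the expected supremum. The Borell–TIS inequality says that a bounded field with variances at most $\varsigma^2$ exceeds its expected supremum by $u>0$ with probability at most $e^{-u^2/2\varsigma^2}$. Comparison with Brownian motion in the first gives

$$
\mathbb E\sup_{s\le t}|\Xi_s|\le C\sqrt{t/\theta}. \tag{S9}
$$

**Lemma 5.** *Fix $a\in(0,1]$. If $r>0$ and $r+\varepsilon\ge\Delta/3$, then*

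$$
\mathbb P\big(\Xi_{s+t}-\Xi_s\ge r+at\text{ for some }s\in[0,\Delta],\ t\ge0\big)\le e^{-(1-o(1))a^2\theta I(r,\varepsilon)} .
$$

*Proof.* The field $(\Xi_{s+t}-\Xi_s)/(r+at)$ has variance at most $1/(2a^2\theta I(r,\varepsilon))$. By Borell–TIS, it suffices to show that its expected supremum is $O(J^{-1/2})$.

By (S9), the range $2^j\Delta\le t\le2^{j+1}\Delta$ contributes $O(2^{-j/2}J^{-1/2})$, which is summable over $j\ge0$. For $t\le\Delta$, (S9) also suffices if $r\ge\Delta/6$. Otherwise $\varepsilon\ge\Delta/6$, and the field is at most $a^{-1}\sup_{[0,2\Delta]}|\dot\Xi|$. This interval spans at most twelve correlation times of an OU process with variance $1/(\theta\varepsilon)\le6/J$. Its supremum thus has mean $O(J^{-1/2})$. ∎

**Upper bound.** Fix $\delta\in(0,1)$ and a large constant $K$, and put $r=\ell_*-\ln K$, so that $e^r/M=1/(KJ)$. Define

$$
\zeta_t=\max_{s\le t}\,[S_t-S_s+\delta(t-s)]\ge0 .
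$$

Then (S6) holds with $a=\delta$, $d=0$ and $U_t=-\min_{s\le t}(S_s+\delta s)$. Let $T$ be the first time at which $\zeta=r$, or $z=y_0+1$, or cooperators die out. Fixation cannot occur before $T$.

By (S7) and (S8), $F_\lambda(z_{t\wedge T})$ with $\lambda=2e^r$ is a supermartingale once $J$ is large. Hence, for $K$ large enough,

$$
\mathbb P(T<\infty,\ z_T=y_0+1)\le\frac{F_\lambda(y_0)}{F_\lambda(y_0+1)}\le e^{-\eta\delta KJ}\le e^{-2J}, \tag{S10}
$$

where $\eta$ depends only on $x_0$.

Before $T$ we also have $\mathcal Ae^z=e^z[(2+2e^{z+\zeta})/M-\delta]\le-\delta e^z/2$. With $t_0=(4J+8\ln M)/\delta$, this gives

$$
\mathbb E[e^{y_{t_0}};\,T>t_0]\le e^{r+y_0-\delta t_0/2}\le CM^{-3}e^{-2J}.
$$

Let $\mathcal G$ be the event that $\zeta<r$ on $[0,t_0+1]$. It depends only on the environment, and on it $S_{t_0+s}-S_{t_0}\le r$ for $0\le s\le1$. Condition on the environment and apply the extinction form of Lemma 4 on $[t_0,t_0+1]$, with $k=4Me^r$. Its hypotheses hold when $y_{t_0}\le0$, because $e^r\le M/12$. So cooperators survive with conditional probability at most $8M^2e^{y_{t_0}}$, a bound that is trivial when $y_{t_0}>0$. Therefore

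$$
\mathbb P(\text{fixation},\ T>t_0,\ \mathcal G)\le Ce^{-2J}. \tag{S11}
$$

Finally, $[0,t_0+1]$ is covered by $O(J)$ intervals of length $\Delta$, and $r/\Delta\to\bar\ell$. Lemma 5 with $a=1-\delta$ gives

$$
\mathbb P(\mathcal G^c)\le\exp[-(1-\delta)^2\bar IJ+o(J)]. \tag{S12}
$$

Fixation implies one of the events in (S10)–(S12). Letting $\delta\to0$ gives $\limsup J^{-1}\ln\phi\le-\bar I$.

**Lower bound.** Fix $\delta\in(0,1)$ and put $\ell'=\ell+\delta\Delta$. Let $t_*$ attain the infimum defining $I(\ell',\varepsilon)$. Since $(\ell'+t_*)^2/(4t_*)\le I(\ell',\varepsilon)\le2\Delta$, the ratio $t_*/\Delta$ is bounded away from zero and infinity. At the minimum, $(\ell'+t_*)v'(t_*)=2v(t_*)$.

Consider the path

$$
f(t)=(\ell'+t_*)\,\frac{\operatorname{Cov}(\Xi_t,\Xi_{t_*})}{\operatorname{Var}\Xi_{t_*}} .
$$

For $0\le t\le t_*$,

$$
f'(t)=\frac{v'(t)+v'(t_*-t)}{v'(t_*)}\in[1,2],
$$

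because $v'$ is increasing and concave with $v'(0)=0$. So $f(t)-t$ rises from $0$ to $\ell'$ on $[0,t_*]$, with slope at most one.

Tilt the Gaussian law by an exponential of $\Xi_{t_*}$, to obtain a law $\mathbb Q$ under which $\Xi=\widetilde\Xi+(1+\delta)f$ and $\widetilde\Xi$ has the original law. Under $\mathbb Q$, the variable $\ln(d\mathbb P/d\mathbb Q)$ is Gaussian, with mean $-(1+\delta)^2\theta I(\ell',\varepsilon)$ and variance $O(J)$. Every event of $\mathbb Q$-probability at least $1/2$ therefore has $\mathbb P$-probability at least

$$
\exp[-(1+\delta)^2\theta I(\ell',\varepsilon)-o(J)]. \tag{S13}
$$

By Lemma 5 applied to $-\widetilde\Xi$, and by (S9), the following event has $\mathbb Q$-probability tending to one:

$$
\widetilde\Xi_t\ge-\frac{\ell_*+\delta t}2\quad\text{and}\quad|\widetilde\Xi_t|\le\frac{\delta\Delta}2\qquad\text{for all }t\le t_* .
$$

For $t\le t_*$ we have $S_t\ge\widetilde\Xi_t+\delta t+[f(t)-t]$. On this event it follows that, eventually,

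$$
\int_0^{t_*}e^{-S_t}dt\le\frac2\delta\,e^{\ell_*/2}=o(M),\qquad\int_{t_*-1}^{t_*}e^{S_t}dt\ge e^{\ell+\delta\Delta/2-1}\ge\frac{4M}{\delta J}.
$$

Lemma 4 with $k=\delta J$ shows that, in such an environment, fixation has probability at least $\exp[-2\delta J(1-x_0)/x_0]$. Combining this with (S13) gives

$$
\liminf J^{-1}\ln\phi\ge-(1+\delta)^2I(\bar\ell+\delta,\bar\varepsilon)-2\delta\,\frac{1-x_0}{x_0}.
$$

Letting $\delta\to0$ and using the continuity of $I$ completes the proof of Theorem 2. ∎
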